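\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}_{2}(\mathbb{R}^{d})}
\newcommand{\lc}{\preceq_{\textnormal{c}}}
\newcommand{\MCov}{\operatorname{MCov}}
\newcommand{\MT}{\mathsf{MT}}
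\newcommand{\Law}{\operatorname{Law}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Conjugate Bass martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a $q$-Bass martingale one may exchange the Bass measure and the reference measure $q$. This gives a second martingale with the same terminal law $\nu$ and a new initial law. We ask how the two initial laws are related, and find that they solve an extremal problem in which no reference measure appears: to make two \emph{independent} conditional expectations of a random vector $Y\sim\nu$ as large as possible in convex order. Our first result characterizes the feasible pairs of laws by a reciprocity law for the $q$-Bass optimization problem. Our second result shows that square-integrable Bass constructions give maximal pairs, and that these are dense among all maximal pairs.

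\smallskip
\noindent Our main result is an exact converse. For continuous nondegenerate models, maximality forces a nontrivial projection of $Y$ to be a convex gradient of a sum of two independent vectors. For smooth models, $Y$ itself is a block-triangular Brenier map of such a sum. On the line we obtain an intrinsic test for whether a martingale transport is a $q$-Bass martingale for some $q$.

\bigskip
\noindent\textit{MSC 2020 subject classifications:} Primary 60G42, 60E15; secondary 49Q22.

\smallskip
\noindent\textit{Keywords and phrases:} Bass martingale, convex order, Strassen's theorem, independent signals, Knothe--Rosenblatt map
\end{abstract}

\section{Introduction}

\subsection{Exchanging the Bass measure and the reference measure}

Let $\PP$ be the set of probability measures on $\Rd$ with finite second moment, and fix $\nu\in\PP$. We write $\lc$ for the convex order, $\MT(\mu,\nu)$ for the set of martingale transports $\pi(dx,dy)=\pi_x(dy)\,\mu(dx)$ from $\mu$ to $\nu$, and $\MCov(p,q)$ for the maximum of $\E\langle Y,Z\rangle$ over all $Y\sim p$, $Z\sim q$. For $\mu\lc\nu$ and a reference measure $q\in\PP$, Tschiderer \cite{Tsc24} studied the problem
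\begin{equation}\label{primal}
P^{q}(\mu,\nu)\coloneqq\sup_{\pi\in\MT(\mu,\nu)}\int\MCov(\pi_x,q)\,\mu(dx).
\end{equation}
He related it to \emph{$q$-Bass martingales}. These are given by a convex function $v$ and a probability measure $\alpha$, the Bass measure, such that
\begin{equation}\label{bass}
(\nabla v\star q)(\alpha)=\mu\qquad\text{and}\qquad\nabla v(\alpha\ast q)=\nu .
\end{equation}
Here $(g\star q)(x)\coloneqq\int g(x+z)\,q(dz)$, and $g(\alpha)$ is the image of $\alpha$ under $g$.

The second identity in \eqref{bass} is symmetric in $\alpha$ and $q$. Hence every $q$-Bass martingale with Bass measure $\alpha$ comes with an $\alpha$-Bass martingale with Bass measure $q$, which we call its \emph{conjugate}. This operation is unavailable as long as the reference measure has to be Gaussian. To treat both measures alike we use the following slightly wider definition.

\begin{definition}\label{def:triple}
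A \emph{Bass triple} $(v,\alpha,q)$ consists of a lower semicontinuous convex function $v\colon\Rd\to(-\infty,+\infty]$ and probability measures $\alpha,q$ on $\Rd$ such that $v$ is differentiable $(\alpha\ast q)$-a.e.\ and $\nabla v(\alpha\ast q)=\nu$. Its \emph{conjugate marginals} are
\[
\mu\coloneqq(\nabla v\star q)(\alpha)\qquad\text{and}\qquad\rho\coloneqq(\nabla v\star\alpha)(q).
\]
The triple is \emph{square-integrable} if $\alpha,q\in\PP$.
\end{definition}

Our question is: \emph{which pairs $(\mu,\rho)$ are conjugate marginals?} If $A\sim\alpha$ and $Z\sim q$ are independent and $Y=\nabla v(A+Z)$, then $\mu$ and $\rho$ are the laws of $\E[Y\mid A]$ and $\E[Y\mid Z]$. They are thus the laws of two independent forecasts of $Y$. We shall see that, in essence, conjugate marginals are those laws of independent forecasts which cannot be improved.

\begin{definition}\label{def:max}
A \emph{realization} of a pair $(\mu,\rho)$ is a triple of random vectors $X\sim\mu$, $X'\sim\rho$, $Y\sim\nu$ such that $X$ and $X'$ are independent and
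\[
\E[Y\mid X]=X,\qquad\E[Y\mid X']=X'.
\]
The pair is \emph{compatible} if it has a realization. It is \emph{maximal} if it is compatible and no other compatible pair $(\tilde\mu,\tilde\rho)$ satisfies $\mu\lc\tilde\mu$ and $\rho\lc\tilde\rho$.
\end{definition}

\subsection{Reciprocity and maximality}

Viewed as a function of $q$, the value \eqref{primal} determines which laws are compatible with $\mu$.

\begin{theorem}\label{thm:rec}
For $\mu,\rho\in\PP$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The pair $(\mu,\rho)$ is compatible.
\item $\mu\lc\nu$ and $\MCov(\rho,q)\leqslant P^{q}(\mu,\nu)$ for all $q\in\PP$.
\item $\rho\lc\nu$ and $\MCov(\mu,\alpha)\leqslant P^{\alpha}(\rho,\nu)$ for all $\alpha\in\PP$.
\item $\MCov(\mu,\alpha)+\MCov(\rho,q)\leqslant\MCov(\nu,\alpha\ast q)$ for all $\alpha,q\in\PP$.
\end{enumerate}
Moreover, $P^{q}(\mu,\nu)=\sup\{\MCov(\rho,q)\colon(\mu,\rho)\text{ compatible}\}$ whenever $\mu\lc\nu$.
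\end{theorem}

The next result places conjugate marginals within the compatible pairs. It needs no regularity of $\mu$, $\rho$ or $\nu$.

\begin{theorem}\label{thm:dense}\
\begin{enumerate}[label=(\arabic*)]
\item The conjugate marginals of a square-integrable Bass triple form a maximal pair.
\item Every maximal pair is a limit, in quadratic Wasserstein distance, of conjugate marginals of square-integrable Bass triples $(v_n,\alpha_n,q_n)$ with the same terminal law $\nu$. One can take $v_n$ finite and $\alpha_n,q_n$ with smooth positive densities.
\end{enumerate}
\end{theorem}

\subsection{The structure of maximal pairs}

We now ask when the limit in Theorem \ref{thm:dense} can be dispensed with. The difficulty is that $\alpha$, $q$ and $v$ must all be recovered from maximality alone.

\begin{definition}\label{def:model}
A \emph{model} of $(\mu,\rho)$ consists of independent random elements $S,S'$ of Polish spaces $U,W$ and a Borel map $f\colon U\times W\to\Rd$ such that
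\[
Y\coloneqq f(S,S')\sim\nu,\qquad X\coloneqq\E[Y\mid S]\sim\mu,\qquad X'\coloneqq\E[Y\mid S']\sim\rho .
\]
Put $\Omega\coloneqq f(U\times W)$.
\begin{enumerate}[label=(\roman*)]
\item The model is \emph{regular} if the laws of $S,S'$ have full support, $f$ is continuous, all maps $f(u,\cdot\,)$ and $f(\,\cdot\,,w)$ are open, and $\Omega$ is connected.
\item It is \emph{smooth} if $U,W\subseteq\Rd$ are open, the laws of $S,S'$ are equivalent to Lebesgue measure on $U,W$, the set $\Omega$ is open and convex, $f$ is $C^\infty$, and all maps $f(u,\cdot\,)$ and $f(\,\cdot\,,w)$ are diffeomorphisms onto $\Omega$.
\end{enumerate}
\end{definition}

Let $\pr_V$ denote the orthogonal projection onto a subspace $V$. We call a diffeomorphism $T$ of $\Rd$ onto an open set a \emph{Knothe--Brenier map} if, for some fixed orthogonal decomposition $\Rd=V_1\oplus\dots\oplus V_r$, the Jacobian $\D T$ is everywhere block lower triangular with symmetric positive definite diagonal blocks. For $r=1$ this is a convex gradient, and for $r=d$ it is a Knothe--Rosenblatt map.

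\begin{theorem}\label{thm:main}\
\begin{enumerate}[label=(\arabic*)]
\item Consider a regular model of a maximal pair. There are a subspace $V\neq\{0\}$, continuous maps $a\colon U\to V$, $b\colon W\to V$, and a lower semicontinuous convex function $v$ on $V$, differentiable on $a(U)+b(W)$, such that
\begin{equation}\label{factor}
\pr_Vf(u,w)=\nabla v\big(a(u)+b(w)\big),\qquad(u,w)\in U\times W.
\end{equation}
Moreover, $\pr_VY$ is a function of $(\pr_VX,\pr_VX')$. If no proper nonzero subspace has this last property, in particular if $d=1$, then $\mu,\rho$ are the conjugate marginals of a Bass triple.
\item Consider a smooth model of a maximal pair. There are diffeomorphisms $a\colon U\to\Rd$, $b\colon W\to\Rd$ and a Knothe--Brenier map $T$ such that
\[
f(u,w)=T\big(a(u)+b(w)\big),\qquad(u,w)\in U\times W.
\]
\item Conversely, let $T$ be a Knothe--Brenier map and let $A,Z$ be independent and square-integrable with $Y\coloneqq T(A+Z)\sim\nu$. Then the laws of $\E[Y\mid A]$ and $\E[Y\mid Z]$ form a maximal pair.
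\end{enumerate}
\end{theorem}

On the line, the conjugate marginal can be read off the martingale itself. For $\pi\in\MT(\mu,\nu)$ let $Q_\pi(x,\cdot\,)$ be the quantile function of $\pi_x$. Let $\beta(\pi)$ be the Wasserstein barycenter of the kernel, that is, the law with quantile function $\int Q_\pi(x,\cdot\,)\,\mu(dx)$.

\begin{corollary}\label{cor}
Let $d=1$, let $\mu$ be atomless with support a compact interval $I$, and let $\pi\in\MT(\mu,\nu)$. Suppose that $Q_\pi$ is continuous on $I\times[0,1]$ and strictly increasing in each variable. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a Bass triple with compactly supported $\alpha,q$ such that $\pi$ is the law of the $q$-Bass martingale $\big((v'\star q)(A),v'(A+Z)\big)$.
\item No $\tilde\pi\in\MT(\mu,\nu)$ satisfies $\beta(\pi)\lc\beta(\tilde\pi)$ and $\beta(\pi)\neq\beta(\tilde\pi)$.
\end{enumerate}
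\end{corollary}

\begin{remark}
The examples in Section \ref{sec:ex} mark the limits of these results.
\begin{enumerate}[label=(\roman*)]
\item For $d=2$ there is a maximal pair with a polynomial smooth model which comes from no Bass triple. So proper subspaces and triangular maps do occur in Theorem \ref{thm:main}.
\item Part (1) of Theorem \ref{thm:main} fails, already for $d=1$, if $\Omega$ is not connected.
\item Parts (1) and (2) of Theorem \ref{thm:main} assert no integrability of $a(S)$ and $b(S')$, whereas the converse statements assume it. Some such assumption is needed: even on the line, a Bass triple with heavy tails need not give a maximal pair. We do not determine the exact tail condition.
\end{enumerate}
\end{remark}

\subsection{Related literature}

For Gaussian $q$, problem \eqref{primal} and Bass martingales were developed in \cite{BBHK20,BBST23,BST23}. The role of integrability for their optimality was clarified in \cite{BHP26}. After \cite{Tsc24}, Acciaio and Marini \cite{AM26a,AM26b} proved existence, uniqueness and stability results for $q$-Bass martingales on the line, and Marini \cite{Mar26} treated state-dependent reference laws. In these works the reference measure is given, while for us it is an unknown. For Gaussian $q$, the step from (ii) to (iv) in Theorem \ref{thm:rec} is the weak duality for the Bass functional \cite[Lemma 3.1]{BST23}. For a Dirac measure $\mu$, the theorem reduces to the description of the convex order in \cite{AP22,WZ23}.

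The closest work comes from information economics. He, Sandomirskiy and Tamuz \cite{HST} study independent signals about a finite state. This is our problem with $\nu$ carried by the vertices of a simplex. For two signals and \emph{two} states they show, using a theorem of Lorentz \cite{Lor49}, that a pair is maximal exactly when the two distribution functions are reflections of each other. They call such laws conjugate, and we borrow the word. For more states they show that optimality is equivalent to a uniqueness property of partitions. Lemma \ref{lem:max} adapts this idea and their comparison of one-sided and two-sided optimality. Theorems \ref{thm:rec} and \ref{thm:dense} give a feasibility criterion and an explicit dense family of optimal structures for any number of states, and indeed for any $\nu\in\PP$. For the two-state problem see also \cite{FLRS90,GKRS91,Kem91,YY25}.

For finite matrices with scalar entries, Onn and Vallejo \cite[Theorem 6.2]{OV06} proved the following. A matrix is minimal for majorization among those with the same row and column sums if and only if its entries are an increasing function of sums $a_i+b_j$. The second half of the proof of Lemma \ref{lem:finite} is a vector version of this. The first half is a monotonicity principle in the spirit of \cite{BJ16}. Discrete scalar cases of the inequalities in Theorem \ref{thm:rec}\,(iv) occur in the quantum marginal problem \cite{Kly04}. Density results of the type of Theorem \ref{thm:dense}\,(2) go back to \cite{ABB53}; see \cite{CDG12} for one in multivariate risk sharing. For $d=1$, our passage from finite arrays to continuous $a,b$ is close to Debreu's theorem on additive utility \cite{Deb60}. That theorem rests on the order of the real line, which we replace by convex analysis.

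\section{Proof of the reciprocity law}

We enlarge probability spaces when needed. To \emph{attach} $\eta$ to a random element $\xi$ means to generate $\eta$ so that $(\xi,\eta)$ has a prescribed law and, given $\xi$, the variable $\eta$ is independent of everything defined before. Suppose that $(X,X',Y)$ is a realization, and that we attach $A$ to $X$ and then $Z$ to $X'$. Then $(X,A)$ and $(X',Z)$ are independent, $(A,Z)$ and $Y$ are conditionally independent given $(X,X')$, and
\begin{equation}\label{attach}
\E[Y\mid X,A]=X,\qquad\E[Y\mid X',Z]=X'.
\end{equation}

For $\mu,\rho\in\PP$ define
\[
\K\coloneqq\big\{g\in L^2(\mu\otimes\rho;\Rd)\colon g(\mu\otimes\rho)\lc\nu\big\},\qquad
\Lambda g\coloneqq\Big(\int g(\,\cdot\,,x')\,\rho(dx'),\int g(x,\cdot\,)\,\mu(dx)\Big).
\]
The set $\K$ is convex, closed and bounded, hence weakly compact. The operator $\Lambda$ is bounded, with values in $L^2(\mu;\Rd)\times L^2(\rho;\Rd)$. Its adjoint maps $(a,b)$ to $(a\oplus b)(x,x')\coloneqq a(x)+b(x')$.

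\begin{lemma}\label{lem:K}
The pair $(\mu,\rho)$ is compatible if and only if $(\id,\id)\in\Lambda\K$.
\end{lemma}

\begin{proof}
Given a realization, take $g(X,X')=\E[Y\mid X,X']$. Conversely, let $g\in\K$ with $\Lambda g=(\id,\id)$ and let $(X,X')\sim\mu\otimes\rho$. By Strassen's theorem \cite{Str65} we can attach $Y\sim\nu$ to $g(X,X')$ by a martingale coupling. This gives a realization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
By symmetry it suffices to treat (i), (ii) and (iv).

(i)$\Rightarrow$(ii). Take a realization, so that $\pi\coloneqq\Law(X,Y)\in\MT(\mu,\nu)$. Attach $Z\sim q$ to $X'$ by an optimal coupling. As $Z$ is independent of $X$, we get from \eqref{attach}
\begin{equation}\label{easy}
\MCov(\rho,q)=\E\langle X',Z\rangle=\E\langle Y,Z\rangle\leqslant\int\MCov(\pi_x,q)\,\mu(dx).
\end{equation}

(ii)$\Rightarrow$(iv). Let $(X,Y)\sim\pi\in\MT(\mu,\nu)$. By measurable selection \cite[Corollary 5.22]{Vil09}, choose $Z$ such that, given $X=x$, the pair $(Y,Z)$ is an optimal coupling of $\pi_x$ and $q$. Attach $A\sim\alpha$ to $X$ by an optimal coupling. Then $Z$ is independent of $(X,A)$, and
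\[
\MCov(\mu,\alpha)+\int\MCov(\pi_x,q)\,\mu(dx)=\E\langle Y,A+Z\rangle\leqslant\MCov(\nu,\alpha\ast q).
\]
Taking the supremum over $\pi$ and using (ii) gives (iv). In the same construction, $(X,\E[Y\mid Z],Y)$ realizes a pair $(\mu,\tilde\rho)$ with $\MCov(\tilde\rho,q)\geqslant\E\langle Y,Z\rangle$. Together with \eqref{easy} this proves the formula for $P^q(\mu,\nu)$.

(iv)$\Rightarrow$(i). If (i) fails, Lemma \ref{lem:K} and the Hahn--Banach theorem give square-integrable $a,b$ such that, for $(X,X')\sim\mu\otimes\rho$,
\[
\E\langle X,a(X)\rangle+\E\langle X',b(X')\rangle>\sup_{g\in\K}\langle g,a\oplus b\rangle .
\]
Put $\alpha=a(\mu)$ and $q=b(\rho)$. The left side is at most $\MCov(\mu,\alpha)+\MCov(\rho,q)$. Attach $Y\sim\nu$ optimally to $a(X)+b(X')$ and take $g(X,X')=\E[Y\mid X,X']$. This shows that the right side is at least $\MCov(\nu,\alpha\ast q)$, contradicting (iv).
\end{proof}

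\section{Maximality and density of conjugate marginals}

\subsection{A criterion for maximality}

\begin{lemma}\label{lem:max}
For a compatible pair $(\mu,\rho)$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The pair is maximal.
\item There is no compatible pair $(\mu,\tilde\rho)$ with $\rho\lc\tilde\rho$ and $\tilde\rho\neq\rho$.
\item In every realization, $Y$ is a function of $(X,X')$.
\end{enumerate}
In this case there is one function $f_0$ such that $Y=f_0(X,X')$ in every realization. Moreover, if $(X,X',\tilde Y)$ satisfies the conditions for a realization with $\tilde Y\sim\nu$ weakened to $\Law(\tilde Y)\lc\nu$, then $\tilde Y=f_0(X,X')$, so that $\tilde Y\sim\nu$.
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Suppose that (c) fails, so that in some realization a coordinate $Y_k$ is not a function of $(X,X')$. By the conditional quantile transform there is a uniform variable $\xi$, independent of $(X,X')$, such that given $(X,X')$ the variable $Y_k$ is a nondecreasing function of $\xi$. Then $\E[Y_k(\xi-\frac12)]>0$. Put $\tilde X'\coloneqq\E[Y\mid X',\xi]$. The triple $(X,\tilde X',Y)$ realizes a pair $(\mu,\tilde\rho)$, and $\E[\tilde X'\mid X']=X'$. Since $\E[\tilde X_k'(\xi-\frac12)]>0=\E[X_k'(\xi-\frac12)]$, we have $\tilde X'\neq X'$. Hence $\tilde\rho$ has a larger second moment than $\rho$, and (b) fails.

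Now assume (c). The average of the laws of two realizations is again the law of a realization, so it is carried by a graph. This gives the common function $f_0$. For the last assertion, attach $Y\sim\nu$ to $\tilde Y$ by a martingale coupling. Then $Y=f_0(X,X')$, and so $\tilde Y=\E[Y\mid X,X',\tilde Y]=Y$.

To prove (a), let $(\tilde X,\tilde X',Y)$ realize a pair dominating $(\mu,\rho)$. Attach $X\sim\mu$ to $\tilde X$ with $\E[\tilde X\mid X]=X$, and likewise $X'\sim\rho$ to $\tilde X'$. Then $(X,X',Y)$ realizes $(\mu,\rho)$, so
\[
\tilde X=\E[Y\mid\tilde X,X]=\int f_0(X,x')\,\rho(dx')=X .
\]
In the same way $\tilde X'=X'$.
\end{proof}

We shall use the criterion in the following form.

\begin{lemma}\label{lem:test}
Consider a model of $(\mu,\rho)$. Suppose that, on any extension of the probability space, $Y$ is the only random vector $\bar Y\sim\nu$ with $\E[\bar Y-Y\mid S]=\E[\bar Y-Y\mid S']=0$. Then $(\mu,\rho)$ is maximal.
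\end{lemma}

\begin{proof}
Let $(X,X',\bar Y)$ be any realization. Attach $S$ to $X$ and $S'$ to $X'$, with the joint laws they have in the model, and put $Y=f(S,S')$. By \eqref{attach} and the hypothesis, $\bar Y=Y$. These two vectors are also conditionally independent given $(X,X')$, so $\bar Y$ is a function of $(X,X')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense} and of Theorem \ref{thm:main}\,(3)}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
(1) Put $M=A+Z$ and $Y=\nabla v(M)$, and let $\bar Y$ be as in Lemma \ref{lem:test} with $(S,S')=(A,Z)$. Let $v^*$ be the convex conjugate of $v$. We have $v(M)+v^*(Y)=\langle M,Y\rangle$. Since $v$ and $v^*$ have affine minorants, both terms on the left are integrable. As $\bar Y$ and $Y$ have the same law,
\begin{equation}\label{fenchel}
\E\big[v(M)+v^*(\bar Y)-\langle M,\bar Y\rangle\big]=\E\langle M,Y-\bar Y\rangle .
\end{equation}
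The right side is $\E\langle A,Y-\bar Y\rangle+\E\langle Z,Y-\bar Y\rangle=0$, and the integrand on the left is nonnegative. Hence $\bar Y\in\partial v(M)=\{Y\}$.

(2) Let $(\mu,\rho)$ be maximal, with realization $Y=f_0(X,X')$, and let $\eta>0$. The set
\[
\K_\eta\coloneqq\big\{g\in\K\colon\langle g,f_0\rangle\leqslant\|f_0\|^2-\eta\big\}
\]
is convex and weakly compact, and $(\id,\id)\notin\Lambda\K_\eta$ by Lemma \ref{lem:max}. Hence there are square-integrable $a,b$ and $\delta>0$ with
\begin{equation}\label{slice}
\langle g-f_0,a\oplus b\rangle\leqslant-\delta\qquad\text{for all }g\in\K_\eta .
\end{equation}
Let $N,N'$ be standard Gaussian vectors, independent of each other and of $(X,X')$. Put $A=a(X)+\varepsilon N$ and $Z=b(X')+\varepsilon N'$. Their laws $\alpha,q$ have smooth positive densities. By Brenier's theorem there is a finite convex $v$ such that $Y_\varepsilon\coloneqq\nabla v(A+Z)\sim\nu$, and $\E\langle Y_\varepsilon-Y,A+Z\rangle\geqslant0$. For small $\varepsilon>0$ this gives
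\[
\E\big\langle Y_\varepsilon-Y,a(X)+b(X')\big\rangle\geqslant-2\varepsilon\sqrt{2d}\,\|f_0\|>-\delta .
\]
By \eqref{slice}, the function $g\in\K$ defined by $g(X,X')=\E[Y_\varepsilon\mid X,X']$ is not in $\K_\eta$. Therefore
\[
\E|Y_\varepsilon-Y|^2=2\|f_0\|^2-2\langle g,f_0\rangle<2\eta .
\]
Conditioning on $(X,N)$ yields $\E|(\nabla v\star q)(A)-X|^2<2\eta$. Likewise $\E|(\nabla v\star\alpha)(Z)-X'|^2<2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(3)]
Subscripts now denote components in $V_1\oplus\dots\oplus V_r$. The component $T_k(m)$ depends only on $m_1,\dots,m_k$, and in the variable $m_k$ it is the gradient of a strictly convex function. In particular $Y_{<k}$ determines $M_{<k}$, where $M=A+Z$.

Let $\bar Y$ be as in Lemma \ref{lem:test}, and suppose inductively that $\bar Y_{<k}=Y_{<k}$. Given this common value, $\bar Y_k$ and $Y_k$ have the same conditional law, and $Y_k=\nabla v_k(M_k)$ for a smooth convex function $v_k$ determined by $Y_{<k}$. So \eqref{fenchel} holds conditionally on $Y_{<k}$ for $v_k,M_k,Y_k,\bar Y_k$. Its right side has mean $\E\langle M_k,Y_k-\bar Y_k\rangle=0$. Hence $\bar Y_k=Y_k$, and by induction $\bar Y=Y$.
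\end{proof}

\section{Proof of the structure theorem}

We first show that finite samples from a maximal model have the Bass form. We then let the sample grow. The main task is to find one normalization under which the potentials neither blow up nor become affine.

\subsection{Finite samples}

Call an array $y=(y_{ij})_{i,j\leqslant n}$ of vectors \emph{additive} if there are a strictly convex $\psi\colon\Rd\to\R$ and vectors $a_i,b_j$ with $a_i+b_j\in\partial\psi(y_{ij})$ for all $i,j$.

\begin{lemma}\label{lem:finite}
Consider any model of a maximal pair. Let $u_1,\dots,u_n\in U$ and $w_1,\dots,w_n\in W$ be random points such that the law of each $(u_i,w_j)$ is absolutely continuous with respect to $\omega\coloneqq\Law(S,S')$. Then the array $y_{ij}\coloneqq f(u_i,w_j)$ is a.s.\ additive.
\end{lemma}

\begin{proof}
Let $\Pi(y)$ be the convex hull of the arrays obtained by permuting the $n^2$ entries of $y$. Among the elements of $\Pi(y)$ with the same row and column sums as $y$, let $z$ be the unique one of least Euclidean norm. It is a Borel function of $y$. We claim that $z=y$ a.s.

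Let $p_{ij}$ be the density of $(u_i,w_j)$ with respect to $\omega$, and put $\theta\coloneqq n^{-2}\big(1+\max_{i,j}p_{ij}(u_i,w_j)\big)^{-1}>0$. Then $\E\big[\theta\sum_{i,j}\delta_{(u_i,w_j)}\big]\leqslant\omega$. Consequently
\[
\mathbb Q\coloneqq\Law(S,S',Y)+\E\Big[\theta\sum_{i,j}\big(\delta_{(u_i,w_j,z_{ij})}-\delta_{(u_i,w_j,y_{ij})}\big)\Big]
\]
is a probability measure, with marginal $\omega$ on $U\times W$. Since $z\in\Pi(y)$, its third marginal is dominated by $\nu$ in convex order. Since $z$ and $y$ have the same row and column sums, the conditional means of the third coordinate given the first, and given the second, are those of the model. By the last assertion of Lemma \ref{lem:max}, the third marginal equals $\nu$. Comparing second moments gives $\E[\theta(|y|^2-|z|^2)]=0$, which proves the claim.

Fix an outcome with $z=y$. All elements of $\Pi(y)$ have norm at most $|y|$, so $y$ is the only one with these row and column sums. Index the cells by $p=(i,j)$. Suppose that numbers $\ell_{pp'}\geqslant0$ satisfy $\sum_{p'}\ell_{pp'}=\sum_{p'}\ell_{p'p}$ for all $p$, and that the array $e_p\coloneqq\sum_{p'}\ell_{pp'}(y_{p'}-y_p)$ has zero row and column sums. For small $t>0$ the array $y+te$ is the image of $y$ under a doubly stochastic matrix, so it lies in $\Pi(y)$ by Birkhoff's theorem. Hence $e=0$, and
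\[
\sum_{p,p'}\ell_{pp'}|y_{p'}-y_p|^2=-2\sum_p\langle y_p,e_p\rangle=0 .
\]
By Farkas' lemma there are numbers $\psi_p$ and vectors $a_i,b_j$ such that
\[
\psi_{p'}\geqslant\psi_p+\langle a_i+b_j,y_{p'}-y_p\rangle+|y_{p'}-y_p|^2\qquad\text{for all }p=(i,j)\text{ and }p'.
\]
The function $\psi(x)\coloneqq\max_p\big(\psi_p+\langle a_i+b_j,x-y_p\rangle+|x-y_p|^2\big)$ has the required properties.
\end{proof}

\subsection{Passing to the limit}\label{sec:limit}

In this subsection $U,W$ are separable metric spaces, $H\neq\{0\}$ is a Euclidean space, and $f\colon U\times W\to H$ is continuous and open in each variable. Its range $\Omega$ is then open, and we assume it to be connected. We fix dense sequences $(u_i)$ in $U$ and $(w_j)$ in $W$, and put $y_{ij}\coloneqq f(u_i,w_j)$. We use twice that a convex set which contains a dense subset of an open set contains that open set.

\begin{lemma}\label{lem:cont}
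Suppose that the set of pairs $(y_{ij},a_i+b_j)$ is cyclically monotone. By \cite[Theorem 24.8]{Roc70} there is a lower semicontinuous convex $\psi$ with $a_i+b_j\in\partial\psi(y_{ij})$ for all $i,j$. Every such $\psi$ is $C^1$ on $\Omega$, and there are continuous $a,b$ with $a(u_i)=a_i$, $b(w_j)=b_j$ and
\begin{equation}\label{split}
\nabla\psi\big(f(u,w)\big)=a(u)+b(w),\qquad(u,w)\in U\times W.
\end{equation}
If one of $a,b$ is constant, so is the other.
\end{lemma}

\begin{proof}
The function $\psi$ is finite on a dense subset of $\Omega$, hence on $\Omega$. Fix $u\in U$ and $\varepsilon>0$. The open set $f(u,W)$ contains a point $f(u,w)$ at which $\psi$ is differentiable. All subgradients at nearby points are within $\varepsilon$ of $\nabla\psi(f(u,w))$ \cite[Corollary 24.5.1]{Roc70}. Fixing $w_j$ near $w$, we get $|a_i-a_k|\leqslant2\varepsilon$ for all $u_i,u_k$ in a neighbourhood of $u$. So $u_i\mapsto a_i$ is well defined and extends to a continuous map $a$. We obtain $b$ in the same way. As $\partial\psi$ has closed graph, $c\coloneqq a(u)+b(w)$ lies in $\partial\psi(y)$ for every $y=f(u,w)$.

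Let also $c'\in\partial\psi(y)$. Since $f(\,\cdot\,,w)$ is open and $a$ is continuous, there are $c_t\in\partial\psi(y+t(c'-c))$ with $c_t\to c$ as $t\downarrow0$. Monotonicity gives $\langle c_t-c',c'-c\rangle\geqslant0$, so $c'=c$. Thus $\psi$ is differentiable on $\Omega$, hence $C^1$, and \eqref{split} holds.

If $a$ is constant, then $\nabla\psi$ is constant on each of the open sets $f(U,w)$. By connectedness it is constant on $\Omega$, and so $b$ is constant. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\psi_n\colon H\to\R$ be strictly convex. Suppose that for each $(i,j)$ we have $a_i^n+b_j^n\in\partial\psi_n(y_{ij})$ for all large $n$. Then there are $\lambda_n>0$ such that, along a subsequence, all the limits
\[
a_i\coloneqq\lim_n\frac{a_i^n-a_1^n}{\lambda_n},\qquad b_j\coloneqq\lim_n\frac{b_j^n-b_1^n}{\lambda_n}
\]
exist, and neither $(a_i)$ nor $(b_j)$ vanishes identically.
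\end{lemma}

\begin{proof}
Discarding finitely many $n$ and subtracting affine functions, we may assume that $a_1^n=b_1^n=0$ and $\psi_n\geqslant\psi_n(y_{11})=0$. Choose a finite set $F$ of points $y_{ij}$ whose convex hull is a neighbourhood of $y_{11}$. By strict convexity $\lambda_n\coloneqq\max_F\psi_n>0$. Dividing by $\lambda_n$, we may assume $\max_F\psi_n=1$. Write $c_{ij}^n\coloneqq a_i^n+b_j^n$. For large $n$,
\begin{equation}\label{sub}
0\leqslant\psi_n(y_{ij})\leqslant\langle c_{ij}^n,y_{ij}-y_{11}\rangle .
\end{equation}
Let $O$ be the interior of the convex set $\{\sup_n\psi_n<\infty\}$. It contains $y_{11}$. If $y_{ij}\in O$, then $(c_{ij}^n)_n$ is bounded, because $\langle c_{ij}^n,e\rangle\leqslant\psi_n(y_{ij}+e)$ for all $e$ and large $n$.

We claim that $\Omega\subseteq O$. By connectedness it suffices to show that every $y=f(u,w)\in\overline O$ lies in $O$. Since $f(U,w)$ is a neighbourhood of $y$, there is $u'$ with $f(u',w)\in O$. The set $W'\coloneqq\{w'\colon f(u',w')\in O\}$ is an open neighbourhood of $w$. So $f(u,W')$ is a neighbourhood of $y$, and there is $w'\in W'$ with $f(u,w')\in O$. We have found a rectangle with one corner at $(u,w)$ whose three other corners are mapped into $O$.

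By continuity and density there are indices $k,l$ and open sets $U_0\ni u$, $W_0\ni w$ such that $y_{il},y_{kj},y_{kl}\in O$ whenever $(u_i,w_j)\in U_0\times W_0$. For these $(i,j)$ the sequence
\[
c_{ij}^n=c_{il}^n+c_{kj}^n-c_{kl}^n
\]
is bounded, and by \eqref{sub} so is $\psi_n(y_{ij})$. These points $y_{ij}$ are dense in the open set $f(U_0\times W_0)$, which contains $y$. Hence $y\in O$, as claimed.

In particular $a_i^n=c_{i1}^n$ and $b_j^n=c_{1j}^n$ are bounded, and they converge along a diagonal subsequence. By \eqref{sub} and $\max_F\psi_n=1$, the limits are not all zero. Cyclical monotonicity passes to the limit, so the last assertion of Lemma \ref{lem:cont} shows that neither family vanishes.
\end{proof}

The limiting potential need not be strictly convex. However, \eqref{split} forces its flat directions to be the same at all points.

\begin{lemma}\label{lem:flat}
Suppose that \eqref{split} holds with $a(u_1)=b(w_1)=0$ and $a\not\equiv0$. Then $a,b$ take values in a subspace $V\neq\{0\}$ such that $v\coloneqq\psi^*|_V$ is differentiable on $a(U)+b(W)$ and satisfies \eqref{factor}.
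\end{lemma}

\begin{proof}
For $y\in\Omega$ let $\phi_y(x)\coloneqq\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\geqslant0$, and let $F(y)$ be the closed convex set $\{\phi_y=0\}$. Let $C(y)$ be the set of all limits of sequences $t_k(\nabla\psi(y_k)-\nabla\psi(y))$ with $t_k\geqslant0$ and $y_k\to y$.

\emph{Step 1: $C(y)$ is the normal cone of $F(y)$ at $y$.} For $x\in F(y)$ we have $\nabla\psi(y)\in\partial\psi(x)$, so $\langle\nabla\psi(y_k)-\nabla\psi(y),y_k-x\rangle\geqslant0$. Hence $\langle\xi,x-y\rangle\leqslant0$ for all $\xi\in C(y)$. Conversely, let $\xi$ be normal to $F(y)$ at $y$. Let $y_k$ minimize $k\phi_y(x)+\frac12|x-y-\xi|^2$ over a fixed closed ball in $\Omega$ centred at $y$. Comparison with $x=y$ shows that every limit point $x$ of $(y_k)$ lies in $F(y)$ and satisfies $|x-y|^2\leqslant2\langle\xi,x-y\rangle\leqslant0$. So $y_k\to y$, and for large $k$ the first order condition reads $k(\nabla\psi(y_k)-\nabla\psi(y))=y+\xi-y_k$. Thus $\xi\in C(y)$.

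\emph{Step 2: $C(y)$ is a fixed subspace.} Since $f(\,\cdot\,,w)$ is continuous and open, \eqref{split} shows that $C(f(u,w))$ is the set of limits of $t_k(a(u^k)-a(u))$ with $t_k\geqslant0$ and $u^k\to u$. So it does not depend on $w$, and by symmetry it does not depend on $u$. Call this cone $V$. For any $y_0\in\Omega$, the open set $\Omega$ contains a relative interior point $y$ of $F(y_0)$, and $F(y)=F(y_0)$. The normal cone at such a point is a subspace, so $V$ is a subspace.

By Step 1, every $F(y)$ is now contained in $y+V^\perp$. It is also a neighbourhood of $y$ in this affine space, since otherwise it would have a nonzero normal in $V^\perp$.

\emph{Step 3: $a$ and $b$ take values in $V$.} Let $y\in\Omega$ and $e\in V^\perp$, and choose $\delta>0$ with $y\pm\delta e\in F(y)$. For $x\in\Omega$ put $\Delta\coloneqq\nabla\psi(x)-\nabla\psi(y)$. Monotonicity between $x$ and $y\pm\delta e$ gives
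\[
\delta\,|\langle\Delta,e\rangle|\leqslant\langle\Delta,x-y\rangle=o(|x-y|)\qquad\text{as }x\to y .
\]
So $\langle\nabla\psi,e\rangle$ has derivative zero on the connected set $\Omega$, and it vanishes at $y_{11}$. Hence $\nabla\psi$, $a$ and $b$ take values in $V$. In particular $V\neq\{0\}$.

\emph{Step 4: differentiability of $v$.} Let $y\in\Omega$ and $m=\nabla\psi(y)$. Let $B\subseteq\Omega$ be a closed ball of $y+V$ centred at $y$. By Step 2, $y$ is the only minimizer of $\psi-\langle m,\cdot\,\rangle$ on $B$. So as $m'\to m$ in $V$, minimizers $y'$ of $\psi-\langle m',\cdot\,\rangle$ on $B$ tend to $y$. Eventually they satisfy $\nabla\psi(y')=\pr_V\nabla\psi(y')=m'$, and then
\[
\langle m'-m,y\rangle\leqslant v(m')-v(m)\leqslant\langle m'-m,y'\rangle .
\]
Thus $v$ is differentiable at $m$ with gradient $\pr_Vy$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}\,(1) and of Corollary \ref{cor}}

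\begin{proof}[Proof of Theorem \ref{thm:main}\,(1)]
Let $(u_i)$ and $(w_j)$ be independent i.i.d.\ sequences with the laws of $S$ and $S'$. Almost surely both are dense and, by Lemma \ref{lem:finite}, all arrays $(f(u_i,w_j))_{i,j\leqslant n}$ are additive. Fix such an outcome. Lemma \ref{lem:comp} gives nonzero families $(a_i)$, $(b_j)$ with $a_1=b_1=0$ for which the pairs $(y_{ij},a_i+b_j)$ are cyclically monotone. Lemmas \ref{lem:cont} and \ref{lem:flat} then give \eqref{factor}.

Put $A=a(S)\sim\alpha$ and $Z=b(S')\sim q$, so that $\pr_VX=(\nabla v\star q)(A)$ and $\pr_VX'=(\nabla v\star\alpha)(Z)$. Attach to $\pr_VX$ a conditionally independent copy $\tilde A$ of $A$, and to $\pr_VX'$ such a copy $\tilde Z$ of $Z$. The nonnegative variable
\[
\big\langle\nabla v(A+Z)-\nabla v(\tilde A+Z),A-\tilde A\big\rangle
\]
has conditional mean zero given $(A,\tilde A)$, so it vanishes. The two subgradient inequalities between $A+Z$ and $\tilde A+Z$ are then equalities, which forces the two gradients to agree. Repeating this for $Z$ gives $\nabla v(A+Z)=\nabla v(\tilde A+\tilde Z)$. These two vectors are conditionally independent given $(\pr_VX,\pr_VX')$, so $\pr_VY$ is a function of this pair. Finally, if $V=\Rd$, then $(v,\alpha,q)$ is a Bass triple with conjugate marginals $\mu,\rho$.
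\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For every $\tilde\pi\in\MT(\mu,\nu)$, the function $Q_{\tilde\pi}$ with $S\sim\mu$ and $S'$ uniform is a model of $(\mu,\beta(\tilde\pi))$. So this pair is compatible. Conversely, let $(X,X',Y)$ realize some pair $(\mu,\tilde\rho)$, and put $\tilde\pi=\Law(X,Y)$. On the line $\MCov$ is the scalar product of quantile functions. So \eqref{easy} reads $\MCov(\tilde\rho,q)\leqslant\MCov(\beta(\tilde\pi),q)$ for all $q$, which means $\tilde\rho\lc\beta(\tilde\pi)$ \cite{AP22,WZ23}. By Lemma \ref{lem:max}\,(b), condition (ii) therefore says that $(\mu,\beta(\pi))$ is maximal.

Assume (i), and let $Q_q$ be the quantile function of $q$. Given $A$, the terminal value has quantile function $v'(A+Q_q)$. These functions increase with $A$, so they are determined by their mean $(v'\star q)(A)$. They are thus the quantile functions of the kernel of $\pi$. Hence $\beta(\pi)=(v'\star\alpha)(q)$, and Theorem \ref{thm:dense}\,(1) gives (ii).

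Assume (ii). The model $Q_\pi$ on $\operatorname{int}I\times(0,1)$ is regular, so $Q_\pi(x,t)=v'(a(x)+b(t))$ by Theorem \ref{thm:main}\,(1). It remains to bound $a$ and $b$. If $x_1\in\operatorname{int}I$ is close to $\max I$, then $Q_\pi(x,\frac12)<Q_\pi(x_1,\frac34)$ for all $x\in I$. Hence $a(x)+b(\frac12)<a(x_1)+b(\frac34)$, and $a$ is bounded above. The other three bounds follow in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}\,(2)}

Fix a smooth model of a maximal pair. We say that a smooth map $c$ on $\Omega$ \emph{splits} if $c(f(u,w))=a(u)+b(w)$ for some maps $a,b$, which are then smooth. We construct $T^{-1}$ one block at a time, using the following induction hypothesis.

\begin{itemize}
\item[$(\mathrm H_k)$] There are nonzero orthogonal subspaces $V_1,\dots,V_k$ with sum $V$ and a splitting map $c\colon\Omega\to V$ with the following properties. At every point, $\D c$ vanishes on $H\coloneqq V^\perp$, and $\D c|_V$ is block lower triangular with symmetric positive definite diagonal blocks.
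\end{itemize}

Hypothesis $(\mathrm H_0)$ holds with $V=\{0\}$. Assume $(\mathrm H_k)$ and write $c\circ f=a\oplus b$. The maps $a,b,c$ are submersions. Since $c(\Omega)=a(U)+b(w)$ for every $w$, the set $c(\Omega)$ is invariant under translation by $b(W)-b(W)$, which is a neighbourhood of $0$ in $V$. So $c$, $a$ and $b$ map onto $V$.

The fibres $\Omega_m\coloneqq c^{-1}(m)$ are exactly the convex slices $\Omega\cap(y+H)$, $y\in\Omega$. Indeed, $c$ is constant on each slice. And if $l\leqslant k$ is the first block in which $y,y'\in\Omega$ differ, integration along the segment gives $\langle c_l(y)-c_l(y'),y_l-y_l'\rangle>0$.

Put $U_s\coloneqq a^{-1}(s)$ and $W_t\coloneqq b^{-1}(t)$. The restriction of $f$ to $U_s\times W_t$ is, in each variable, a homeomorphism onto $\Omega_{s+t}$. We identify each slice with an open subset of $H$ through $\pr_H$. If $H\neq\{0\}$, Subsection \ref{sec:limit} then applies to each of these restrictions.

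\begin{proposition}\label{prop:step}
Assume $(\mathrm H_k)$ with $H\neq\{0\}$. There is a splitting map $h\colon\Omega\to H$ such that $\D h|_H$ is symmetric positive semidefinite everywhere and nonzero somewhere.
\end{proposition}

\begin{proof}
For $k\geqslant1$ an i.i.d.\ sample has no two entries in the same slice, so we need a dependent sample. Fix a basis of $V$, and let $G\subseteq V$ be the countable group of vectors with dyadic rational coordinates.

\emph{Step 1: sampling.} By the coarea formula, the law of $a(S)$ is equivalent to Lebesgue measure on $V$, and for a.e.\ $s$ the conditional law $\omega_s$ of $S$ given $a(S)=s$ has support $U_s$. Draw $s_0$ with the law of $a(S)$. Given $s_0$, draw independent points $u_{s,i}\sim\omega_{s_0+s}$ for $s\in G$, $i\geqslant1$. The law of each $u_{s,i}$ is absolutely continuous with respect to that of $S$. Independently, construct $t_0$ and $w_{t,j}$ from $S'$ and $b$. By Lemma \ref{lem:finite}, a.s.\ all finite subarrays of $(f(u_{s,i},w_{t,j}))$ are additive.

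Fix a typical outcome and subtract $s_0$, $t_0$, $s_0+t_0$ from $a$, $b$, $c$. Then $(u_{s,i})_i$ is dense in $U_s$ and $(w_{t,j})_j$ is dense in $W_t$ for all $s,t\in G$. Exhaust the array by finite subarrays, restrict their potentials to the affine hulls of the slices, and project their vectors onto $H$. We obtain strictly convex $\psi_{n,m}\colon H\to\R$ for $m\in G$, and vectors $a_{s,i}^n,b_{t,j}^n\in H$, such that for any fixed indices and all large $n$
\begin{equation}\label{ties}
a_{s,i}^n+b_{t,j}^n\in\partial\psi_{n,s+t}\big(f(u_{s,i},w_{t,j})\big).
\end{equation}
We may multiply all data by $\lambda_n>0$. We may also add $\xi_n+L_ns$ to $a_{s,i}^n$ and $\xi_n'+L_nt$ to $b_{t,j}^n$, where $\xi_n,\xi_n'\in H$ and $L_n\colon V\to H$ is linear. Indeed, \eqref{ties} is preserved if each $\psi_{n,m}$ is changed by the corresponding linear function.

\emph{Step 2: one limit on all slices.} Apply Lemma \ref{lem:comp} to each $(s,t)\in G^2$ and pass to a diagonal subsequence. Let $\lambda_n(s,t)$ be the resulting scales. The family $(a_{s,i}^n-a_{s,1}^n)_i$ has a nonzero limit under both scales $\lambda_n(s,t)$ and $\lambda_n(s,0)$, so their ratio has a limit in $(0,\infty)$. Using $(b_{0,j}^n-b_{0,1}^n)_j$, the same holds for $\lambda_n(s,0)$ and $\lambda_n(0,0)$. After division by $\lambda_n(0,0)$, all differences $a_{s,i}^n-a_{s,1}^n$ and $b_{t,j}^n-b_{t,1}^n$ therefore converge, and for $s=0$ not all limits are zero.

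It remains to control $\tau_n(s)\coloneqq a_{s,1}^n$ and $\tau_n'(t)\coloneqq b_{t,1}^n$. By Step 1 we may assume that $\tau_n(0)=\tau_n'(0)=0$ and that $\tau_n$ vanishes on the basis of $V$. Let $s+t=s'+t'$ and
\[
\Delta_n\coloneqq\tau_n(s)+\tau_n'(t)-\tau_n(s')-\tau_n'(t').
\]
By \eqref{ties} and monotonicity, $\langle\Delta_n,y-y'\rangle$ is bounded below in $n$ for all $y=f(u_{s,i},w_{t,j})$ and $y'=f(u_{s',i'},w_{t',j'})$. These differences $y-y'$ are dense in a neighbourhood of $0$ in $H$, so $(\Delta_n)$ is bounded.

Comparing $(s,0)$ with $(0,s)$, and $(s,t)$ with $(s+t,0)$, we find that $\tau_n(s)-\tau_n'(s)$ and $\tau_n(s)+\tau_n(t)-\tau_n(s+t)$ are bounded in $n$. So the set of $s\in G$ for which $\tau_n(s)$ is bounded is a subgroup that contains the basis and is closed under halving. It is therefore all of $G$.

Along a further subsequence all $a_{s,i}^n$ and $b_{t,j}^n$ converge. For each $m\in G$, the limiting pairs in \eqref{ties} with $s+t=m$ form a cyclically monotone set. Let $\psi_m$ be a convex potential for this set. By Lemma \ref{lem:cont} we may define $h\coloneqq\nabla\psi_m$ on $\Omega_m$. On $\Omega_G\coloneqq c^{-1}(G)$ this gives a map which is continuous on each slice and nonconstant on $\Omega_0$. It satisfies $h\circ f=\tilde a\oplus\tilde b$ on $a^{-1}(G)\times b^{-1}(G)$, where $\tilde a(u_{0,1})=\tilde b(w_{0,1})=0$.

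\emph{Step 3: continuity across slices.} Define a smooth product on $\Omega$ by
\[
f(u,w_{0,1})\cdot f(u_{0,1},w)\coloneqq f(u,w).
\]
It has the unit $o\coloneqq f(u_{0,1},w_{0,1})$. The equation $y\cdot x=y'$ has a unique solution $x=y\backslash y'$, which is smooth in $(y,y')$ by the implicit function theorem. We have $c(y\cdot y')=c(y)+c(y')$ on $\Omega$, and on $\Omega_G$ we have
\begin{equation}\label{hom}
h(y\cdot y')=h(y)+h(y').
\end{equation}
As $c$ is a surjective submersion with convex fibres, a partition of unity gives a continuous $\sigma\colon V\to\Omega$ with $c\circ\sigma=\id$ and $\sigma(0)=o$. The point $\sigma(c(y))\backslash y$ always lies in $\Omega_0$. So $R(y)\coloneqq h(\sigma(c(y))\backslash y)$ is defined and continuous on all of $\Omega$. With $\tau\coloneqq h\circ\sigma$ on $G$, identity \eqref{hom} gives $h=\tau\circ c+R$ on $\Omega_G$ and
\begin{equation}\label{cocycle}
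\tau(s)+\tau(t)-\tau(s+t)=\kappa(s,t)\coloneqq R\big(\sigma(s)\cdot\sigma(t)\big),\qquad s,t\in G.
\end{equation}
Here $\kappa$ is continuous on $V\times V$ and $\kappa(s,0)=0$.

We show that $\tau$ extends continuously, in the manner of de Bruijn's difference property \cite{dB51}. Let $B\subseteq V$ be the cube of vectors with coordinates in $[-1,1]$. If $s\in G\cap B$ has denominator $2^N$ with $N\geqslant1$, write $2s=s'+e$, where $s'\in B$ has denominator $2^{N-1}$ and $e\in B$ has integer coordinates. By \eqref{cocycle},
\[
2\tau(s)=\tau(s')+\tau(e)-\kappa(s',e)+\kappa(s,s).
\]
The last three terms are bounded uniformly, so induction on $N$ shows that $\tau$ is bounded on $G\cap B$. Since $2\tau(s)=\tau(2s)+\kappa(s,s)$, the finite number $\limsup_{G\ni s\to0}|\tau(s)|$ is at most half of itself, hence zero. Now \eqref{cocycle} shows that $\tau$ is uniformly continuous on bounded subsets of $G$. So $\tau$ extends continuously to $V$, and $h$ extends continuously to $\Omega$. As $\Omega_G$ is dense, \eqref{hom} holds everywhere.

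\emph{Step 4: smoothness.} Let $\chi\in C_c^\infty(\Omega)$ have integral one. By \eqref{hom} and a change of variables,
\[
h(y)+\int h\chi\,dx=\int h(y\cdot x)\chi(x)\,dx=\int h(y')\,\chi(y\backslash y')\,\big|\det\D_{y'}(y\backslash y')\big|\,dy'.
\]
The right side is smooth in $y$. So $h$ is smooth, and it splits by \eqref{hom}. On $\Omega_m$ with $m\in G$, the map $\D h|_H$ is the Hessian of $\psi_m$. It is therefore symmetric positive semidefinite on $\Omega_G$, and by continuity on $\Omega$. It does not vanish identically on $\Omega_0$, because $h$ is not constant there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(2)]
Assume $(\mathrm H_k)$ with $H\neq\{0\}$. Let $h$ be as in Proposition \ref{prop:step}, with $h\circ f=\tilde a\oplus\tilde b$. At $y=f(u,w)$, the derivative $\D_uf$ maps $\ker\D a(u)$ onto $\ker\D c(y)=H$. Hence
\[
\D h(y)H=\D\tilde a(u)\big(\ker\D a(u)\big).
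\]
This subspace does not depend on $w$, and by symmetry it does not depend on $u$. Call it $V_{k+1}$. It is a nonzero subspace of $H$. The symmetric positive semidefinite map $\D h(y)|_H$ is positive definite on its range $V_{k+1}$ and vanishes on $H\cap V_{k+1}^\perp$. So $c+\pr_{V_{k+1}}h$ satisfies $(\mathrm H_{k+1})$.

After at most $d$ steps we reach $V=\Rd$. The fibres of $c$ are then points, so $c\colon\Omega\to\Rd$ is a diffeomorphism, and so are $a$ and $b$. The inverse $T\coloneqq c^{-1}$ is a Knothe--Brenier map, and $f=T\circ(a\oplus b)$.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples use one observation. Suppose that a maximal pair comes from a Bass triple, with variables $\tilde A,\tilde Z$, and that $\nu$ is absolutely continuous. Then $\tilde A+\tilde Z=\nabla v^*(Y)$ a.s., and $Y=f_0(X,X')$ by Lemma \ref{lem:max}. Taking two independent copies of $\tilde A$ and of $\tilde Z$, we see that $g\coloneqq\nabla v^*\circ f_0$ satisfies
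\begin{equation}\label{rect}
g(x,x')+g(\bar x,\bar x')=g(x,\bar x')+g(\bar x,x')\qquad(\mu\otimes\rho)^{\otimes2}\text{-a.e.}
\end{equation}
A locally bounded function of the form $g_0(m+m')$ which satisfies this identity Lebesgue-a.e.\ has vanishing second distributional derivatives, so $g_0$ is a.e.\ affine.

\begin{example}[Triangular maps occur]
Let $A,Z$ be independent standard Gaussian vectors in $\R^2$, let $T(m)=(m_1,m_2-m_1^2)$, and put $Y=T(A+Z)$. This is a smooth model, and the pair is maximal by Theorem \ref{thm:main}\,(3). The forecast $X=(A_1,A_2-A_1^2-1)$ determines $A$, and $X'$ determines $Z$.

Suppose that the pair came from a Bass triple. Then $v^*$ is finite on $\R^2$, and by \eqref{rect} the map $\nabla v^*\circ T$ is affine. Thus $\nabla v^*(y)=LT^{-1}(y)+\text{const}$ for a matrix $L$, and
\[
\D^2v^*(y)=\begin{pmatrix}L_{11}+2y_1L_{12}&L_{12}\\L_{21}+2y_1L_{22}&L_{22}\end{pmatrix}.
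\]
Symmetry forces $L_{22}=0$, and then convexity forces $L_{12}=0$. So $\tilde A+\tilde Z$, and with it $Y=\nabla v(\tilde A+\tilde Z)$, would be a function of $Y_1$. This is false.
\end{example}

\begin{example}[Connectedness is needed]
Let $d=1$. Let $\xi$ be uniform on $\{0,1\}$ and let $N,N'$ be standard Gaussian, all independent. With $\Phi$ the Gaussian distribution function, put $S=(\xi,N)$, $S'=N'$ and $Y=\xi+\Phi(N+N')$. This model has all the properties of a regular one, except that $\Omega=(0,1)\cup(1,2)$ is not connected.

Let $\bar Y$ be as in Lemma \ref{lem:test}. From $\E[\xi(\bar Y-Y)]=0$ we get $\{\bar Y>1\}=\{\xi=1\}$. So $\bar Y-\xi$ has the law of $\Phi(N+N')$, and \eqref{fenchel} with $M=N+N'$ gives $\bar Y=Y$. Hence the pair is maximal.

The forecasts determine $S$ and $S'$. If the pair came from a Bass triple, \eqref{rect} would make $m\mapsto(v^*)'(\Phi(m))$ affine. This function is nonconstant, since $(v^*)'(Y)$ determines $Y$. So $(v^*)'(y)\to+\infty$ as $y\uparrow1$. This is impossible, as $v^*$ is convex and finite on $(0,2)$.
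\end{example}

\begin{example}[Integrability is needed]
Let $J,J'$ be independent with $\mathbb P(J=k)=\mathbb P(J'=k)=p_k\coloneqq\frac14(\frac34)^k$ for $k\geqslant0$, and let $Y=\max(J,J')$. Then $Y=v'(3^J+3^{J'})$, where $v'$ is any continuous nondecreasing function equal to $k$ on $[3^k,2\cdot3^k]$. So the laws of $\E[Y\mid J]$ and $\E[Y\mid J']$ are conjugate marginals.

Put $\varepsilon_k\coloneqq2^{-k}/16$, so that $\varepsilon_k\leqslant p_k^2\leqslant p_0p_k$. For each $k\geqslant0$, raise $Y$ by one on a part of $\{J=J'=k\}$ of probability $\varepsilon_k$. For each $k\geqslant1$, lower $Y$ by one on parts of $\{J=0,J'=k\}$ and of $\{J=k,J'=0\}$, each of probability $\varepsilon_k$. The law of $Y$ is unchanged because $\varepsilon_{k-1}=2\varepsilon_k$. Both conditional means are unchanged because $\varepsilon_0=\sum_{k\geqslant1}\varepsilon_k$. The new variable is not a function of $(J,J')$, as $0<\varepsilon_1<p_1^2$. By Lemma \ref{lem:max} the pair is not maximal.
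\end{example}

\end{document}
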